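# Universal Convexification via Zero-Sum Games: Optimal Query Complexity for Bounded Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dvijotham, Fazel and Todorov showed that noise, risk-aversion and a regularizer $\frac\kappa2\|\theta\|^2$ turn any function $f:\mathbb R^k\to[0,B]$ into a convex objective. We determine how many queries to $f$ are needed to evaluate the best convexification, asking only that it approximately reproduce $f$ where $f$ is constant on a ball of radius $r$. For $B\le\kappa r^2$ and accuracy $B/(12k)$, the answer is $(1-B/(2\kappa r^2))^{-k/2}$, up to a factor polynomial in $k$. For Gaussian noise and risk factor $\alpha$, in dimension much larger than $\alpha B$ but subexponential in it, the optimal cost is $e^{(1/4+o(1))\alpha B}$. This is the fourth root of the cost of risk-aversion. The optimal surrogate is the value of a zero-sum game. The gain is in queries: our algorithm takes time exponential in $k$. For Lipschitz functions of unbounded range, in the analogous regime, we halve the exponent of risk-aversion and show that it cannot be divided by more than four.

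## 1 INTRODUCTION

A convex problem is often regarded as a solved problem, but this presumes that its objective can be evaluated. Dvijotham et al. (2014) proved that, for every $f$ that is bounded above,

$$\frac1\alpha\log \mathbb E\,e^{\alpha f(\theta+\omega)}+\frac\kappa2\|\theta\|^2,\qquad \omega\sim\mathcal N(0,\sigma^2I),\tag{1}$$

is convex once $\alpha\kappa\sigma^2\ge1$. Their convergence bounds are exponential in $\alpha$, and they propose better sampling as a remedy. We ask how much can be gained if both the algorithm and the surrogate (1) may be replaced.

We first prove a lower bound that applies to every convexification scheme, and construct a new scheme from a zero-sum game (section 3). We then give an algorithm for this scheme whose number of queries matches the lower bound on bounded functions (section 4).

In section 5 we compare it with risk-aversion at $\alpha=1/(\kappa\sigma^2)$. The table gives the leading term of the logarithm of the number of queries. It applies when that term is large and the dimension is much larger than it but subexponential in it.

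| Class of functions | Risk-aversion | Best scheme |
|---|---|---|
| Values in $[0,B]$, with $b=\alpha B$ | $b$ | $b/4$ |
| $L$-Lipschitz, with $s=\alpha L\sigma$ | $s^2/8$ | between $s^2/32$ and $s^2/16$ |

So for bounded functions, at a fixed noise level and query budget in this regime, the regularizer can be made four times smaller and no smaller. Risk-aversion remains optimal among surrogates that never underestimate the expected cost. In section 6 we apply the results to open-loop control.

### 1.1 RELATED WORK

The closest lower bound is due to Kornowski and Shamir (2022). They show that smoothing a Lipschitz function with $T$ queries forces curvature of order at least $\sqrt{k/\log T}$. They assume nearby queries, bounded outputs and a form of translation invariance, and they leave the constant in the exponent of $T$ undetermined. We borrow their idea of hiding the variation of $f$ along a random direction. We need none of these assumptions, and for bounded functions we determine $T$ itself up to polynomial factors.

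Vence-Nogueira (2026) proved that sampling from an $s$-Lipschitz exponential tilt of a Gaussian takes $\Theta(se^{s^2/8})$ queries, and estimated the normalizing constant at the same cost. This is the state of the art for evaluating (1) on Lipschitz functions, and the exponent $1/8$ is due to that work. We go below it by changing the surrogate, using that sampler as a subroutine.

Our game is a mixed-strategy relative of the double envelope of Lasry and Lions (1986). We solve it by sampling one row and one column per round, following Grigoriadis and Khachiyan (1995). What is new, to our knowledge, is a payoff that either player can estimate from its own neighborhood.

## 2 NOTATION

Throughout, $k\ge2$, $\|\cdot\|$ is the Euclidean norm and $\mathbb B(\theta,r)$ is a closed ball. The letter $C$ denotes absolute constants. The class $\mathcal F_B$ consists of the Borel functions $\mathbb R^k\to[0,B]$, and $\mathcal L_L$ consists of the $L$-Lipschitz functions. With $\omega\sim\mathcal N(0,\sigma^2I)$, we write

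$$\bar f(\theta)=\mathbb E f(\theta+\omega),\qquad f_\alpha(\theta)=\frac1\alpha\log\mathbb E e^{\alpha f(\theta+\omega)},$$

$$\alpha=\frac1{\kappa\sigma^2},\qquad b=\alpha B,\qquad s=\alpha L\sigma,\qquad D=\sqrt{2B/\kappa}=\sigma\sqrt{2b}.$$

We use two standard Gaussian estimates (Boucheron et al., 2013). First, $\mathbb P(\|\omega\|>\sigma(\sqrt k+t))\le e^{-t^2/2}$. Second, $\log\mathbb E e^{g(\omega)}\le\mathbb E g(\omega)+\sigma^2\operatorname{Lip}(g)^2/2$.

## 3 GENERAL CONVEXIFICATION SCHEMES

**Definition 1 (Convexification).** A *$(\kappa,r,\varepsilon)$-convexification* of a class $\mathcal F$ assigns to each $f\in\mathcal F$ a function $\tilde f:\mathbb R^k\to\mathbb R$ such that:

- **(C1)** $\tilde f(\theta)+\frac\kappa2\|\theta\|^2$ is convex.
- **(C2)** If $f$ is constant on $\mathbb B(\theta,r)$, then $|\tilde f(\theta)-f(\theta)|\le\varepsilon$.

It is *conservative* if $\tilde f\ge\bar f$ for all $f\in\mathcal F$. Its *cost* is the least $T$ for which some randomized algorithm, given any $\theta$ and at most $T$ adaptive queries to any $f\in\mathcal F$, estimates $\tilde f(\theta)$ within $\varepsilon$ with probability at least $9/10$.

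Queries may be placed anywhere. Our upper bounds use only function values. Our lower bounds allow any oracle whose answer at $y$ depends only on $f$ in an arbitrarily small neighborhood of $y$, such as a gradient oracle.

Condition (C2) says that the scheme does not blur $f$ beyond distance $r$. For Gaussian noise, $r\approx\sigma\sqrt k$.

**Theorem 3.1 (Optimal Query Complexity).** *Suppose that $\beta=B/(2\kappa r^2)\le1/2$ and $0<\delta\le1/12$. The least cost $T^*$ of a $(\kappa,r,\delta B)$-convexification of $\mathcal F_B$ satisfies*

$$\frac18\big(1-(1-6\delta)\beta\big)^{-(k-1)/2}\ \le\ T^*\ \le\ \frac{Ck^2\log(k/\delta)}{\delta^2}\,(1-\beta)^{-(k-1)/2}.$$

When $\delta\le1/k$, the two exponential factors differ by a factor of at most $(1+6\delta)^{k/2}\le e^3$. We prove the lower bound in section 3.2 and the upper bound in section 4.1.

### 3.1 INTERPRETATION

With $e^{t^2/2}$ Gaussian samples around a point, one can see about $t$ standard deviations in every direction. Suppose that everything visible from one point equals $B$, and everything visible from another equals $0$. The two fields of view are disjoint, so the points are at least $2t\sigma$ apart. A parabola of curvature $\kappa$ needs distance $D$ to descend from $B$ to $0$. This suggests the condition $2t\sigma\ge D$, that is, $t^2/2\ge b/4$.

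Risk-aversion makes one point look across the whole distance $D$, which gives $t^2/2=b$. In our game, two players each look halfway, and the payoff depends only on what both can see.

### 3.2 LOWER BOUNDS

**Theorem 3.2 (Hidden Slab).** *Let $H,w>0$ and $0<\lambda\le1/\sqrt2$, and put $r_1=r+w$. Suppose that $\mathcal F$ contains all $(H/w)$-Lipschitz functions with values in $[0,H]$. A $(\kappa,r,\varepsilon)$-convexification of $\mathcal F$ has cost at least $\frac18(1-\lambda^2)^{-(k-1)/2}$ in each of the following cases.*

*(a) The number $d=2\lambda r_1+w$ satisfies $\frac\kappa2d^2<H-6\varepsilon$.*

*(b) The convexification is conservative and, for some $w_0>0$, the number $d=\lambda r_1/\sqrt{1-\lambda^2}+w_0+w$ satisfies*

$$\tfrac\kappa2d^2<H\,\mathbb P(\|\omega\|\le r,\ |\omega_1|\le w_0)-3\varepsilon.$$

*Proof.* For a unit vector $v$, define the double cone

$$K_v=\{y\ne0:\ |\langle v,y\rangle|\ge\lambda\|y\|\}.$$

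If $v$ is uniform on the sphere, then $1-v_1^2$ has density proportional to $x^{(k-3)/2}(1-x)^{-1/2}$. The second factor is increasing, so rescaling the integral gives $\mathbb P(1-v_1^2\le u)\le u^{(k-1)/2}$. Hence, for every fixed $y$,

$$\mathbb P(y\in K_v)\le p:=(1-\lambda^2)^{(k-1)/2}.\tag{2}$$

In case (a), set $w_0=\lambda r_1$. Let $\psi$ equal $H$ on $(-\infty,0]$, vanish on $[w,\infty)$, and be affine in between. Define

$$h(y)=\psi(\|y\|-r),\qquad h_v(y)=\min\{h(y),\ \psi(|\langle v,y\rangle|-w_0)\}.$$

All translates of these functions belong to $\mathcal F$. We claim that

$$\operatorname{supp}h_v\subset(dv+K_v)\cap(-dv+K_v).\tag{3}$$

Take $y\in\operatorname{supp}h_v$, and put $u=\langle v,y\rangle$ and $x=d-u$. Then $\|y-dv\|^2\le r_1^2-u^2+x^2$. So $y-dv\in K_v$ provided that $x>0$ and

$$(1-\lambda^2)x^2+\lambda^2u^2\ge\lambda^2r_1^2.$$

In case (b), this follows from $x\ge\lambda r_1/\sqrt{1-\lambda^2}$. In case (a), we have $x\ge\lambda r_1$ and $d\ge2\lambda r_1$. By Jensen's inequality, the left side is at least

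$$\big((1-\lambda^2)x+\lambda^2u\big)^2=\big((1-2\lambda^2)x+\lambda^2d\big)^2\ge\lambda^2r_1^2.$$

Replacing $v$ by $-v$ completes the proof of (3). In case (a) we also have

$$\operatorname{supp}(h-h_v)\subset\{\|y\|\le r_1,\ |\langle v,y\rangle|\ge\lambda r_1\}\subset K_v.\tag{4}$$

Suppose, in case (a), that an algorithm uses $T<1/(8p)$ queries. Draw $v$ uniformly, draw $z$ independently and uniformly from a very large ball, and put $f=h_v(\cdot-z)$. Using one random seed, compare three runs on $f$ with three reference runs:

- At $\theta=z$, the reference function is $h(\cdot-z)$.
- At $\theta=z\pm dv$, the reference function is $0$.

By (3) and (4), a run agrees with its reference run unless the latter queries a point of $\theta+K_v$.

The queries of each reference run are determined by $\theta$ and the seed. For each of the three choices of $\theta$, the law of $(\theta,v)$ is within total variation $o(1)$ of the product law of $(z,v)$ as the ball grows. By (2), some pair of runs disagrees with probability at most $3Tp+o(1)<2/5$.

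Fix $(z,v)$ for which this bound holds over the seed alone. Each of the six runs errs with probability at most $1/10$. So for some seed, all six are accurate and all three pairs agree. Applying (C2) to the reference functions gives

$$\tilde f(z)\ge H-3\varepsilon,\qquad \tilde f(z\pm dv)\le3\varepsilon.$$

This contradicts (C1), which requires

$$\tilde f(z)\le\tfrac12\tilde f(z+dv)+\tfrac12\tilde f(z-dv)+\tfrac\kappa2d^2.$$

In case (b), omit the runs at $z$ and use instead $\tilde f(z)\ge\bar f(z)\ge H\,\mathbb P(\|\omega\|\le r,\ |\omega_1|\le w_0)$. ∎

For the lower bound of Theorem 3.1, apply case (a) with $H=B$, $\lambda^2<(1-6\delta)\beta$ and $w$ sufficiently small. Then let $\lambda^2$ increase to $(1-6\delta)\beta$.

### 3.3 CONVEXIFICATION VIA A GAME

Fix $0<\delta\le1/12$ and put $\eta=\delta D/(4k)$. Let $\Lambda=(2\eta/\sqrt k)\mathbb Z^k$, so that every point lies within $\eta$ of $\Lambda$.

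Suppose that each pair $a,c\in\Lambda$ with $\|a-c\|\le D$ is assigned a probability measure $\mu_{ac}$. It describes the region visible from both points and will be chosen in section 4. For $f\in\mathcal F_B$, let $A(a,c)=\int f\,d\mu_{ac}$ and

$$\phi(a,c)=\begin{cases}A(a,c)+\frac\kappa4\|a-c\|^2&\text{if }\|a-c\|\le D,\\ B&\text{otherwise.}\end{cases}$$

Note that $0\le\phi\le3B/2$. Our surrogate is

$$\tilde f(\theta)=\sup_\pi\ \inf_{c\in\Lambda}\ \mathbb E_{a\sim\pi}\Big[\phi(a,c)-\frac\kappa2\|a-\theta\|^2\Big],\tag{5}$$

where $\pi$ ranges over finitely supported distributions on $\Lambda$.

**Theorem 3.3 (Convexity and Approximation).** *The function (5) satisfies (C1). If $z\in\Lambda$ and $\|z-\theta\|\le\eta$, then*

$$\min_c\Big[A(z,c)+\frac\kappa4\|c-z\|^2\Big]-\frac{\delta B}4\ \le\ \tilde f(\theta)\ \le\ \max_a\Big[A(a,z)-\frac\kappa4\|a-z\|^2\Big]+\frac{\delta B}4,\tag{6}$$

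*where $a$ and $c$ range over $\Lambda\cap\mathbb B(z,D)$.*

*Proof.* The function $\Psi(\theta)=\tilde f(\theta)+\frac\kappa2\|\theta\|^2$ is the supremum over $\pi$ of the affine functions

$$\theta\mapsto\kappa\langle\mathbb E_\pi a,\theta\rangle+\inf_c\mathbb E_\pi\Big[\phi(a,c)-\frac\kappa2\|a\|^2\Big].\tag{7}$$

This proves (C1).

For (6), note that $\kappa\eta^2/2\le\kappa D\eta\le\delta B/4$. For the lower bound, take $\pi$ to be the point mass at $z$. Points $c$ with $\|c-z\|>D$ can be ignored, because $B\ge A(z,z)$.

For the upper bound, take $c=z$. If $\|a-z\|\le D$, use $\|a-\theta\|^2\ge\|a-z\|^2-2D\eta$. Otherwise the payoff is at most

$$B-\tfrac\kappa2(D-\eta)^2\le\kappa D\eta\le A(z,z)+\delta B/4.\qquad∎$$

## 4 ALGORITHMS AND CONVERGENCE GUARANTEES

We assume the following *overlap condition*, with a constant $M\ge1$. Each $x\in\Lambda$ has a sampling distribution $\nu_x$. Whenever $\|a-c\|\le D$ and $x\in\{a,c\}$, the density $Q=d\mu_{ac}/d\nu_x$ exists and satisfies

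$$\mu_{ac}(Q>M)\le\zeta:=\delta/100.\tag{8}$$

For fixed $\theta$, the game (5) reduces to a finite one. Let $\mathcal A=\Lambda\cap\mathbb B(\theta,2D)$ and $\mathcal A'=\Lambda\cap\mathbb B(\theta,4D)$. A row $a\notin\mathcal A$ pays at most $3B/2-4B$, so it is dominated by the lattice point nearest to $\theta$. All columns with $\|c-\theta\|>3D$ coincide on $\mathcal A$, and $\mathcal A'$ contains one of them.

Thus $\tilde f(\theta)=BV$, where $V$ is the value of the matrix game

$$G(a,c)=\frac1B\Big[\phi(a,c)-\frac\kappa2\|a-\theta\|^2\Big],\qquad a\in\mathcal A,\ c\in\mathcal A'.$$

Each player has at most $m=|\mathcal A'|\le(1+4D\sqrt k/\eta)^k$ strategies, so $\log(2m)\le Ck\log(k/\delta)$.

A single query estimates the entire row or column indexed by $x$. Draw $Y\sim\nu_x$, query $f(Y)$, and replace $A(a,c)$ in each entry of that row or column by

$$f(Y)\,Q(Y)\,\mathbf 1\{Q(Y)\le M\}.\tag{9}$$

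After division by $B$, this quantity lies in $[0,M]$, has mean at most $1$ and has second moment at most $M$. The rest of the entry lies in $[-4,1]$. So every estimated entry $\hat G$ satisfies

$$|\mathbb E\hat G-G|\le\zeta,\qquad|\hat G|\le5M,\qquad\mathbb E\hat G^2\le25M.\tag{10}$$

**Algorithm 1 (Evaluation of the surrogate).** Set $\tau=\delta/(5000M)$ and $n=\lceil200\log(2m)/(\tau\delta)\rceil$. For $i=1,\dots,n$:

1. Form the distributions $p_i(a)\propto\exp\big(\tau\sum_{j<i}u_j(a)\big)$ and $q_i(c)\propto\exp\big(-\tau\sum_{j<i}u'_j(c)\big)$.
2. Draw $a_i\sim p_i$ and $c_i\sim q_i$.
3. Using (9), form an estimate $u_i$ of column $c_i$ and an estimate $u_i'$ of row $a_i$.

Return $BU$, where $U=\frac1n\sum_i\langle p_i,u_i\rangle$, and $\bar p=\frac1n\sum_ip_i$.

**Theorem 4.1 (Convergence).** *Under (8), Algorithm 1 makes at most $CMk\delta^{-2}\log(k/\delta)$ queries, and*

$$\mathbb E|U-V|\le\frac\delta{10},\qquad\mathbb E\Big[V-\min_c(\bar p^{T}G)_c\Big]\le\frac\delta{10}.$$

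*In particular, $|BU-\tilde f(\theta)|\le\delta B$ with probability at least $9/10$.*

*Proof.* Put $\xi=\log(2m)/(\tau n)+25\tau M\le\delta/100$. We use the inequality $e^x\le1+x+x^2$, valid for $x\le1$, in two ways.

First, let $X_i$ be martingale differences with $|X_i|\le10M$ and conditional variances at most $25M$. Then $\mathbb E\exp(\pm\tau\sum_iX_i)\le\exp(25\tau^2Mn)$. By Jensen's inequality, the maximum of $|\frac1n\sum_iX_i|$ over any $m$ such sequences has expectation at most $\xi$.

Second, bounding the growth of the normalizing constant of $p_i$ gives

$$\max_a\frac1n\sum_iu_i(a)-U\le\frac{\log m}{\tau n}+\frac\tau n\sum_i\langle p_i,u_i^2\rangle.$$

The right side is nonnegative and has expectation at most $\xi$.

Let $\bar q=\frac1n\sum_iq_i$, $V^+=\max_a(G\bar q)_a$ and $V^-=\min_c(\bar p^TG)_c$, so that $V^-\le V\le V^+$. Given the past, the mean of $u_i$ is entrywise within $\zeta$ of $Gq_i$. The two estimates above therefore give

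$$\mathbb E(V^+-U)_+\le2\xi+\zeta.$$

In the same way, $U'=\frac1n\sum_i\langle q_i,u_i'\rangle$ satisfies $\mathbb E(U'-V^-)_+\le2\xi+\zeta$. Both $U$ and $U'$ are within $\xi+\zeta$ of $\frac1n\sum_ip_i^TGq_i$ in $L^1$, so $\mathbb E|U-U'|\le2\xi+2\zeta$.

Finally, both $|U-V|$ and $V-V^-$ are at most

$$(V^+-U)_++|U-U'|+(U'-V^-)_+,$$

whose expectation is at most $6\xi+4\zeta\le\delta/10$. Markov's inequality gives the last claim. ∎

**Corollary 1 (Minimization).** *Assume (8), and let $\mathcal C$ be a closed convex set containing $0$. With $O(\delta^{-2})$ runs of Algorithm 1, one finds $\hat\theta\in\mathcal C$ with $\mathbb E\Psi(\hat\theta)\le\min_{\mathcal C}\Psi+\delta B$.*

*Proof.* By (6), $\tilde f$ takes values in $[-B/4,5B/4]$, so we may restrict to $\mathcal C\cap\mathbb B(0,2D)$. Taking $\pi=\bar p$ in (7) gives an affine minorant of $\Psi$. Its expected gap at $\theta$ is at most $\delta B/10$, and its slope has norm at most $4\kappa D$. After $j$ projected subgradient steps with these slopes, the averaged iterate has expected error at most $8\kappa D^2/\sqrt j+\delta B/10=16B/\sqrt j+\delta B/10$. ∎

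### 4.1 UNIFORM NOISE

*Proof of the upper bound in Theorem 3.1.* Put $r_0=r-\eta$. Let $\nu_x$ be uniform on $\mathbb B(x,r_0)$, and let $\mu_{ac}$ be uniform on the lens $\mathbb B(a,r_0)\cap\mathbb B(c,r_0)$. Every lens occurring in (6) lies in $\mathbb B(\theta,r)$. Hence

$$\inf_{\mathbb B(\theta,r)}f-\frac{\delta B}4\le\tilde f(\theta)\le\sup_{\mathbb B(\theta,r)}f+\frac{\delta B}4,$$

which implies (C2).

Let $\lambda=D/(2r_0)$. Since $\beta=D^2/(4r^2)\le1/2$ and $\eta/r\le1/(32k)$, we have $\lambda^2\le\beta(1+\frac1{8k})$. Thus $\lambda\le3/4$ and $1-\lambda^2\ge(1-\beta)(1-\frac1{8k})$.

Each lens contains two cones of height $r_0(1-\lambda)$ on opposite sides of a common base of radius $r_0\sqrt{1-\lambda^2}$. The volume of the unit ball in $\mathbb R^k$ is at most twice that of the unit ball in $\mathbb R^{k-1}$. So the lens fills a fraction at least

$$\frac{1-\lambda}k(1-\lambda^2)^{(k-1)/2}\ge\frac1{8k}(1-\beta)^{(k-1)/2}$$

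of either ball. Therefore (8) holds with $M=8k(1-\beta)^{-(k-1)/2}$, and Theorem 4.1 applies. ∎

### 4.2 GAUSSIAN NOISE

For Lipschitz $f$, the approximation guarantee of Dvijotham et al. rests on the fact that $f_\alpha-\bar f$ lies in an interval of length $L^2/(2\kappa)$. With Gaussian noise, the game retains this property up to its tolerance.

**Theorem 4.2 (Gaussian Queries).** *Let $1\le b\le k$, $0<\delta\le1/12$ and $r\ge\sigma\big(\sqrt k+\sqrt b+\sqrt{2\log(2/\delta)}\big)$. There is a $(\kappa,r,\delta B)$-convexification of $\mathcal F_B$ with cost at most*

$$\frac{Ck\log(k/\delta)}{\delta^2}\exp\Big(\frac b4+\sqrt{b\log(100/\delta)}\Big).$$

*Each query has the form $x+\omega$, with $x$ chosen by the algorithm and $\omega$ fresh Gaussian noise. If $f\in\mathcal F_B$ is also $L$-Lipschitz, then $|\tilde f-\bar f|\le L^2/(4\kappa)+\delta B$.*

*Proof.* Take $\nu_x=\mathcal N(x,\sigma^2I)$ and $\mu_{ac}=\mathcal N(\frac{a+c}2,\sigma^2I)$, so that $A(a,c)=\bar f(\frac{a+c}2)$. Under $\mu_{ac}$, the variable $\log Q$ has law $\mathcal N(t^2/2,t^2)$, where $t=\|a-c\|/(2\sigma)\le\sqrt{b/2}$. Hence (8) holds with $\log M=b/4+\sqrt{b\log(100/\delta)}$, and Theorem 4.1 gives the cost.

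The midpoints occurring in (6) lie within $D/2+\eta\le\sigma\sqrt b$ of $\theta$. The corresponding Gaussians put mass at most $\delta/2$ outside $\mathbb B(\theta,r)$, so (6) gives (C2).

If $f$ is $L$-Lipschitz, then (6) and the inequality $Lt/2-\kappa t^2/4\le L^2/(4\kappa)$ give

$$|\tilde f(\theta)-\bar f(z)|\le L^2/(4\kappa)+\delta B/4.$$

Since $\bar f$ is $(B/\sigma)$-Lipschitz and $b\le k$, we also have $|\bar f(z)-\bar f(\theta)|\le B\eta/\sigma\le\delta B/4$. ∎

## 5 COMPARISON WITH RISK-AVERSION

For Lipschitz functions of unbounded range we use a second game. Half of the noise variance goes to a risk-averse player and half to a risk-seeking player. The construction and proof are in the appendix.

**Theorem 5.1 (Lipschitz Functions).** *Let $s\ge1$ and $r=\sigma(\sqrt k+2s)$. There is a $(\kappa,r,1/\alpha)$-convexification of $\mathcal L_L$ with $|\tilde f-\bar f|\le L^2/(4\kappa)$ and cost at most $(k+s)^Ce^{s^2/16}$.*

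We rely on the following result.

**Theorem 5.2 (Vence-Nogueira, 2026, Theorem 1 and Proposition 13).** *Let $g:\mathbb R^k\to\mathbb R$ be $\ell$-Lipschitz, with $\ell$ known. With $O((1+\ell)e^{\ell^2/8})$ evaluations of $g$ in expectation, one can sample exactly from the law proportional to $e^g\,\mathcal N(0,I)$. At the same order of cost, one can estimate its log normalizing constant to any fixed accuracy and confidence.*

We can now justify the table in the introduction.

**Theorem 5.3 (Exponents).** *Consider $(\kappa,r,1/\alpha)$-convexifications.*

*(a) Let $b\to\infty$ with $b=o(k)$ and $\log k=o(b)$, and let $r=\sigma(\sqrt k+2\sqrt b)$. On $\mathcal F_B$, the least cost is $e^{(1/4+o(1))b}$. The least cost among conservative schemes is $e^{(1+o(1))b}$, and $f_\alpha$ attains this exponent.*

*(b) Let $s\to\infty$ with $s^2=o(k)$ and $\log k=o(s^2)$, and let $r=\sigma(\sqrt k+2s)$. On $\mathcal L_L$, the least cost lies between $e^{(1/32-o(1))s^2}$ and $e^{(1/16+o(1))s^2}$. The least cost among conservative schemes is $e^{(1/8+o(1))s^2}$, and $f_\alpha$ attains this exponent.*

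*Proof.* The scheme $f_\alpha$ satisfies (C1), because at $\alpha\kappa\sigma^2=1$ the objective (1) is a positive multiple of a finite log-Laplace transform. It is conservative by Jensen's inequality.

Suppose that $f$ is constant on $\mathbb B(\theta,r)$. We claim that

$$\mathbb E\exp\big(\alpha|f(\theta+\omega)-f(\theta)|\big)\le2.\tag{11}$$

In (a), the left side is at most $1+e^be^{-2b}$. In (b), for every $s>0$, it is at most

$$1+\int_0^\infty se^{st}e^{-(2s+t)^2/2}\,dt\le1+e^{-2s^2}.$$

Together with Jensen's inequality, (11) gives (C2) for $f_\alpha$.

*Upper bounds.* In (a), the variable $X=e^{\alpha f(\theta+\omega)}$ lies in $[1,e^b]$, so $\mathbb EX^2\le e^b(\mathbb EX)^2$. Averaging $O(e^b)$ samples therefore evaluates $f_\alpha$ within $1/\alpha$. In (b), apply Theorem 5.2 and stop after a large constant multiple of the expected number of queries. The bounds for unrestricted schemes follow from Theorem 4.2 with $\delta=1/b$, and from Theorem 5.1.

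*Lower bounds.* Theorem 3.2 gives $\log T\ge(k-1)\lambda^2/2-\log8$. In each application below, $r_1\sim\sigma\sqrt k$ and $\lambda\to0$.

For $\mathcal F_B$, take $H=B$ and $w=\sigma$, with $w_0=\sigma b^{1/4}$ in the conservative case. The hypotheses allow $d=(1-o(1))\sigma\sqrt{2b}$. So we may take $\lambda\sim\sqrt{b/(2k)}$ in general, and $\lambda\sim\sqrt{2b/k}$ for conservative schemes.

For $\mathcal L_L$, take $H=s^2/(2\alpha)$ and $w=s\sigma/2$, so that $H/w=L$, with $w_0=\sigma\sqrt s$ in the conservative case. The hypotheses allow $d=(1-o(1))s\sigma$. So we may take $\lambda\sim s/(4\sqrt k)$ in general, and $\lambda\sim s/(2\sqrt k)$ for conservative schemes. ∎

## 6 CONTROL PROBLEMS

Consider an unknown discrete-time system driven by inputs $y_t=\theta_t+\omega_t$, where $\theta\in\mathbb R^k$ is an open-loop plan and $\omega\sim\mathcal N(0,\sigma^2I)$ is actuator noise. Other disturbances, independent of $\omega$, may be present. Suppose that the total state cost lies in $[0,B]$ and the control cost is $\frac\kappa2\|\theta\|^2$. Let $f(y)$ be the expected state cost given the inputs $y$. A *rollout* executes a plan and reports $y$ and the realized state cost.

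**Corollary 2 (Open-Loop Control).** *In the regime of Theorem 5.3(a), evaluating the best convexification of $f$ takes $e^{(1/4+o(1))\alpha B}$ rollouts in the worst case over such systems.*

*Proof.* The queries in Theorem 4.2 can be made by rollouts. The bounds (10) still hold when $f(Y)$ is replaced by a conditionally unbiased estimate in $[0,B]$, which gives the upper bound. For the lower bound, take a system whose state records its inputs and whose terminal cost is an arbitrary $f\in\mathcal F_B$. A rollout is then simulated by one query. ∎

## 7 CONCLUSION AND FUTURE WORK

For bounded functions with $B\le\kappa r^2$, we have found the query complexity of universal convexification up to polynomial factors. In the Gaussian regime of Theorem 5.3, risk-aversion has the best exponent among conservative schemes, and dropping that requirement divides the exponent by exactly four.

Three questions remain open. For Lipschitz functions, our exponents $1/32$ and $1/16$ do not match. Algorithm 1 maintains exponentially many weights, and we do not know whether the exponent $1/4$ can be attained in running time. Finally, our control result covers open-loop plans, whereas the convexity theorem of Dvijotham et al. also covers feedback policies.

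## APPENDIX

### PROOF OF THEOREM 5.1

Replacing $f$ by $\alpha f(\sigma\,\cdot)$, we may assume that $\kappa=\sigma=\alpha=1$ and that $f$ is $s$-Lipschitz. Let $\gamma=\mathcal N(0,I/2)$, and write $\mathrm{KL}(\pi)$ for relative entropy with respect to $\gamma$. Define

$$P(x,y)=f(\theta+x+y)-2\langle x,y\rangle,$$

$$J(\pi,\rho)=\mathbb E_{\pi\otimes\rho}P-\mathrm{KL}(\pi)+\mathrm{KL}(\rho),\qquad\tilde f(\theta)=\sup_\pi\inf_\rho J(\pi,\rho).$$

Both players use distributions of finite relative entropy, which have finite second moments.

**Convexity and approximation.** Let $\mathrm{Ent}$ denote differential entropy, and substitute $x'=x+\theta/2$ and $y'=y+\theta/2$. Then

$$J=\mathbb E\big[f(x'+y')+\|x'-y'\|^2-\tfrac12\|2x'-\theta\|^2\big]+\mathrm{Ent}(x')-\mathrm{Ent}(y').$$

The set of admissible laws is invariant under translation. So (C1) follows as in (7).

Taking $\rho=\gamma$ or $\pi=\gamma$, the Gibbs variational principle gives

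$$-\log\mathbb E_ye^{-\mathbb E_xf(\theta+x+y)}\le\tilde f(\theta)\le\log\mathbb E_xe^{\mathbb E_yf(\theta+x+y)},\qquad x,y\sim\gamma.$$

Gaussian concentration now gives $|\tilde f-\bar f|\le s^2/4$. Jensen's inequality and (11) give (C2).

**The iteration.** Start with $F_0=F_0'=0$. In round $i$, draw $x_i$ and $y_i$ independently from

$$\pi_i\propto e^{F_{i-1}}\gamma\qquad\text{and}\qquad\rho_i\propto e^{F'_{i-1}}\gamma.$$

Then set

$$F_i=\frac1i\sum_{j\le i}P(\cdot,y_j),\qquad F_i'=-\frac1i\sum_{j\le i}P(x_j,\cdot).$$

Call a law proportional to $e^g\,\mathcal N(z,I/2)$, with $\operatorname{Lip}(g)\le s$, a *tilt centered at $z$*. Let $\bar x_i,\bar y_i$ be the running averages, with $\bar x_0=\bar y_0=0$. Then $\pi_{i+1}$ and $\rho_{i+1}$ are tilts centered at $-\bar y_i$ and $\bar x_i$ respectively.

**Moments.** For a tilt centered at $z$, let $S=(\mathbb E\|x-z\|^4)^{1/4}$. Integration by parts against $\|x-z\|^2(x-z)$ gives $2S^4\le(k+2)S^2+sS^3$. Hence $S\le R/2$, where $R=2(s+\sqrt k)$. In particular, under any tilt,

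$$|\operatorname{Cov}(g_1,g_2)|\le R^2\operatorname{Lip}(g_1)\operatorname{Lip}(g_2).\tag{12}$$

Let $Z_i=(\bar x_i,\bar y_i)$ and $Z_i^\perp=(-\bar y_i,\bar x_i)$. These vectors are orthogonal and have equal length. We have

$$(i+1)Z_{i+1}=iZ_i+Z_i^\perp+e_i,\qquad\|e_i\|_{L^4}\le R.$$

Since $\sqrt{i^2+1}\le i+\frac12$ for $i\ge1$, induction gives

$$\|Z_i\|_{L^4}\le2R,\qquad\|(x_i,y_i)\|_{L^4}\le3R.\tag{13}$$

**Convergence.** Let $\ell_i(\pi)=\mathbb E_\pi P(\cdot,y_i)-\mathrm{KL}(\pi)$. The law $\pi_{i+1}$ maximizes $\sum_{j\le i}\ell_j$. Induction on $n$ gives the be-the-leader inequality $\sum_{i\le n}\ell_i(\pi)\le\sum_{i\le n}\ell_i(\pi_{i+1})$ (Kalai and Vempala, 2005). The entropy terms telescope and $\mathrm{KL}(\pi_1)=0$, so

$$\sum_{i\le n}\big(\ell_i(\pi)-\ell_i(\pi_i)\big)\le\sum_{i\le n}\big(\mathbb E_{\pi_{i+1}}-\mathbb E_{\pi_i}\big)P(\cdot,y_i).\tag{14}$$

Interpolate linearly between $F_{i-1}$ and $F_i$. Every intermediate law is a tilt, and the derivative of the expectation of $P(\cdot,y_i)$ is its covariance with $F_i-F_{i-1}$. Moreover,

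$$\operatorname{Lip}P(\cdot,y_i)\le s+2\|y_i\|,\qquad\operatorname{Lip}(F_i-F_{i-1})\le\frac2i\big(s+\|y_i\|+\|\bar y_{i-1}\|\big).$$

By (12) and (13), the $i$th term on the right of (14) has expectation at most $CR^4/i$.

Put $W=\frac1n\sum_i\mathbb EJ(\pi_i,\rho_i)$ and $\Delta=CR^4\log(2n)/n$. Taking expectations in (14) gives, for every fixed $\pi$,

$$W\ge\frac1n\sum_i\mathbb EJ(\pi,\rho_i)-\Delta\ge\inf_\rho J(\pi,\rho)-\Delta.$$

The same argument applies to the other player. By concavity of $J$ in $\pi$, it gives, for every fixed $\rho$,

$$W\le J(\pi^\circ,\rho)+\Delta,\qquad\pi^\circ=\frac1n\sum_i\mathbb E\pi_i.$$

Hence $|W-\tilde f(\theta)|\le\Delta$. Choose $n$ polynomial in $R$ so that $\Delta\le1/2$.

**Estimation.** If $\mu_t\propto e^{tF}\gamma$, then $\mathrm{KL}(\mu_1)=\mathbb E_{\mu_1}F-\int_0^1\mathbb E_{\mu_t}F\,dt$. After running the iteration, choose $i\in\{1,\dots,n\}$ and $t\in[0,1]$ uniformly. Draw $x^*$ and $y^*$ from the laws proportional to $e^{tF_{i-1}}\gamma$ and $e^{tF'_{i-1}}\gamma$, which are again tilts. Then

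$$\hat W=P(x_i,y_i)-\big[F_{i-1}(x_i)-F_{i-1}(x^*)\big]+\big[F'_{i-1}(y_i)-F'_{i-1}(y^*)\big]$$

has mean $W$. By (13) and the Lipschitz bounds, $P(x_i,y_i)-f(\theta)$ and both brackets have $L^2$ norm at most $CR^2$. This also shows that the entropies above have finite expectations. The average of $CR^4$ independent copies of $\hat W$ is within $1$ of $\tilde f(\theta)$ with probability at least $0.95$.

The procedure draws from polynomially many tilts. After rescaling to unit covariance, each has a log-weight with Lipschitz constant at most $s/\sqrt2$, and evaluating that log-weight takes at most $n$ queries. By Theorem 5.2, the expected total number of queries is at most $(k+s)^Ce^{s^2/16}$. Stopping at twenty times this bound adds at most $0.05$ to the failure probability. ∎
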